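# Counting Triangles and Averaging Pairwise Products Faster than Monte-Carlo

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Monte-Carlo estimators of the number $T$ of triangles in a graph pay a factor $\epsilon^{-2}$ for relative error $\epsilon$. We show that this rate can be beaten. For an $n$-vertex graph and $1\le k\le n$, we give an unbiased estimator that is as accurate as $n^2k$ independent random triples. Up to a factor $n^{o(1)}$, it costs one product of an $n\times n$ matrix by an $n\times k$ matrix. Taking $k\approx n/(\epsilon^2T)$ gives relative error $\epsilon$, however small $\epsilon$ is. In time $n^{2+o(1)}$ the additive error is $O(n^{1.84})$, where sampling gives $n^{2-o(1)}$.

We then extend the method to any number $N$ of independent variables with at most $q$ values each. Let $f$ be a product of factors that each depend on at most two variables. For every $\eta>0$, we estimate the mean of $f$ with the variance of $S$ independent samples in $N^{c(\eta)}q^2S^{\omega/3+\eta}$ arithmetic operations, where $\omega$ is the matrix multiplication exponent. If $|f|\le1$, additive error $\epsilon$ therefore costs $\mathrm{poly}(N,q)\,\epsilon^{-1.59}$. No smoothness or weak interaction is assumed. Both tradeoffs between time and variance have optimal exponents under fine-grained hypotheses on detecting triangles and cliques.

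**Categories and Subject Descriptors:** F.2.1 [Analysis of Algorithms and Problem Complexity]: Numerical Algorithms and Problems; G.3 [Probability and Statistics]: Probabilistic algorithms

**General Terms:** Algorithms, Theory

**Keywords:** Triangles, Trace estimation, Sparse grids, Matrix multiplication

## 1. INTRODUCTION

The number of triangles in a graph with adjacency matrix $A$ is $T=\mathrm{trace}(A^3)/6$. One can compute it exactly by fast matrix multiplication, or estimate it by simulation. Avron's TraceTriangle [4] simulates with random quadratic forms, and other methods sample triples or wedges. In each of these simulations, halving the error quadruples the work.

It is natural to combine the two approaches: sample a smaller graph, and count its triangles by matrix multiplication. Avron observed that sampling edges makes triangles rarer, and asked for a sparsification that does not. Sampling vertices does preserve, in expectation, the fraction of triples that are triangles. But triangles that share a vertex then disappear together, and the variance can be huge. Earlier algorithms search for the heavy vertices and treat them separately, which is expensive at high accuracy.

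We present GridTriangle, which cancels these correlations instead. It counts triangles exactly on $O(\log^2 n)$ vertex samples of different shapes, and adds the results with signs. The sum has the variance of independent sampling on every graph, while each term is a matrix product. The algorithm gives a $(1\pm\epsilon)$-approximation in time
$$n^{o(1)}\,\mathrm{MM}\big(n,n,n/(\epsilon^2T)\big),$$
with no further dependence on $\epsilon$ (Theorem 1). Section 4 gives variants for sparse graphs, real matrices and other fixed subgraphs.

Our most general result, Theorem 5, applies to every product of pairwise factors under a product distribution on finite alphabets. Fast matrix multiplication is known to reduce *exhaustive summation* of such a function to the power $\omega/3$ of its cost [19, 25]. We show that it reduces *Monte-Carlo simulation* to essentially the same power, with an overhead polynomial in the number of variables and the alphabet size. Examples include tail probabilities of quadratic polynomials with small integer coefficients, and amplitudes of commuting quantum circuits with two-qubit gates.

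The results are asymptotic, and we report no experiments. Section 6 states in what sense they are optimal.

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $n,\ m,\ T$ | Numbers of vertices, edges and triangles |
| $\rho(G)$ | $\sum_i\lvert\lambda_i\rvert^3/(6T)$, where $\lambda_i$ are the eigenvalues of $A$ |
| $\omega(x,y,z)$ | Exponent of multiplying $n^x\times n^y$ by $n^y\times n^z$ matrices |
| $\omega$ | $\omega(1,1,1)<2.37134$ [2] |
| $\alpha$ | Largest $\kappa$ with $\omega(1,1,\kappa)=2$; $\alpha\ge0.321334$ [24] |
| $\mathrm{MM}(n,n,k)$ | $n^{\omega(1,1,\log_nk)}$, with $k$ clipped to $[1,n]$ |

Time counts arithmetic operations and random draws of single variables. For graphs, words of $O(\log n)$ bits suffice. Logarithms are to base 2, and $0<\epsilon\le1$.

## 2. RELATED WORK

### 2.1 Triangle counting algorithms

Exact counting takes time $n^{\omega+o(1)}$ or $m^{2\omega/(\omega+1)+o(1)}$ [3]. Sampling takes time $O(n^3/(\epsilon^2T))$ or $\tilde O(m+m^{3/2}/(\epsilon^2T))$ [15].

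Tětek [23] combined sampling with fast matrix multiplication, obtaining time $n^\omega/T^{\omega-2}$ for $T\le n$, up to a factor $\mathrm{poly}(n^{o(1)}/\epsilon)$. Censor-Hillel, Even and Vassilevska Williams [7] improved this to $\tilde O(\mathrm{MM}(n,n,n/T))$ for constant $\epsilon$, with a matching conditional lower bound. Theirs is the closest result to Theorem 1. Their heaviness threshold is already about $\epsilon^2T$, but they count the triangles at heavy vertices in a separate step of cost $\tilde O(n^2/\epsilon^3)$. When $T\ge n$, this term is at least the cost of plain sampling. Our algorithm has no such step.

Dell, Lapinskas and Meeks [9] reduce approximate counting of $h$-tuples to decision, with overhead $\epsilon^{-2}(h\log n)^{O(h)}$. The output-sensitive version in [8] has overhead $\epsilon^{-2h}(h\log n)^{O(h^3)}$. Sampling the coordinates at all combinations of dyadic rates is an idea from [7, 8, 9]. We combine such samples linearly, which gives a dependence on $1/\epsilon$ that is below quadratic. A further recursion makes the overhead polynomial in the number of coordinates.

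### 2.2 Trace estimation

Avron [4], building on Hutchinson [14], uses $O(\rho(G)^2/\epsilon^2)$ matrix-vector products. Hutch++ [18] reduces this to $O(\rho(G)/\epsilon)$. Those algorithms need only products with $A$, whereas ours read its entries.

### 2.3 Sparse grids

Formula (1) below is Smolyak's construction [22], in the form known as the combination technique [11]. Randomized versions appear in multi-index Monte Carlo [12] and in [10]. These methods exploit mixed regularity to save function evaluations. We assume no regularity and use slightly *more* points than Monte-Carlo. Our gain comes from summing over the points without visiting them one at a time.

Averaging over a single product of samples is studied in [16]. The orthogonal decomposition that we use is Hoeffding's [13].

### 2.4 Matrix multiplication

The function $\omega(x,y,z)$ is symmetric, nondecreasing, convex, 1-Lipschitz in each argument, and at least $x+y$ (see [17]). Cutting the matrices into square blocks gives
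$$\omega(x,y,z)\le x+y+z-(3-\omega)\min\{x,y,z\}.$$
For bounded $x,y,z$, the $o(1)$ in the time $n^{\omega(x,y,z)+o(1)}$ is uniform, as one sees by rounding the arguments up to a finite net.

Our numerical exponents use the bounds in Table 1. A recent preprint [21] states that $\omega\le9/4$, which would turn our $\epsilon^{-1.59}$ into $\epsilon^{-3/2-\eta}$.

## 3. ALGORITHM

For a signed measure $P$ on a finite set, write $Pf=\sum_xP(x)f(x)$.

**DEFINITION 1.** A *rule* for a probability distribution $\pi$ is a random signed measure $P$ of total mass 1 with $\mathrm E\,P=\pi$. Its *variance factor* $v(P)$ is the least $v\ge0$ such that $\mathrm{Var}(Pf)\le v\,\mathrm{Var}_\pi(f)$ for every complex function $f$.

The empirical measure of $S$ independent samples has $v\le1/S$. The rule $P=\pi$ has $v=0$.

**DEFINITION 2.** Partition the variables of a product space into blocks. For each block, take a probability measure given by a weighted list of assignments, with repetitions allowed. The product of these measures is a *grid*. The lengths of the lists are its *sides*, and their product is its *volume*.

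Given rules $P_0,\dots,P_L$ on one space and $Q_0,\dots,Q_L$ on another, their *combination at level $L$* is
$$\sum_{a+b=L}P_a\otimes Q_b\;-\sum_{a+b=L-1}P_a\otimes Q_b ,\tag{1}$$
where $a,b\ge0$. If all the $P_a$ and $Q_b$ are signed sums of grids, so is (1).

---

**Algorithm 1** GridTriangle$(G,k)$

1. Let $L$ be the least positive integer with $2^L\ge(3L+1)^2n^2k$.
2. Draw Rule$(3,L)$ and expand it as a signed sum of grids $U_1\times U_2\times U_3$.
3. For each grid, possibly in parallel, use fast matrix multiplication to compute
$$\mathrm{trace}\big(A[U_1,U_2]\,A[U_2,U_3]\,A[U_3,U_1]\big)\big/\big(|U_1||U_2||U_3|\big).$$
4. Return $n^3/6$ times the signed sum of these numbers.

Rule$(1,a)$: if $2^a\ge n$, return the uniform measure on all vertices. Otherwise return the empirical measure of $2^a$ independent uniform vertices.

Rule$(h,a)$ for $h\ge2$: draw $P_b=$ Rule$(h-1,b)$ and $Q_b=$ Rule$(1,b)$ for $0\le b\le a$, all independently. Return their combination at level $a$.

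---

**THEOREM 1.** *For every $n$-vertex graph and $1\le k\le n$, GridTriangle returns an unbiased estimate of $T$ with variance at most $nT/k$, in time $n^{o(1)}\mathrm{MM}(n,n,k)$.*

*Consequently, if $T\ge1$, then with probability at least $2/3$ one obtains a $(1\pm\epsilon)$-approximation in time $n^{o(1)}\mathrm{MM}(n,n,n/(\epsilon^2T))$, without knowing $T$.*

With $k=n^\alpha$ the time is $n^{2+o(1)}$, and the standard deviation is at most $n^{2-\alpha/2}\le n^{1.84}$ on every graph. Thus almost-quadratic time suffices whenever $\epsilon^2T\ge n^{0.68}$. Sampling triples needs $\epsilon^2T\ge n^{1-o(1)}$.

The grids are chosen without looking at the graph, and each has expected triangle density $6T/n^3$. This is a sparsification of the kind requested in [4], if sparsity is measured by the fraction of triples that are triangles. We do not claim that it preserves $\rho(G)$.

The analysis rests on the following lemma.

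**LEMMA 1.** *Let $P_0,\dots,P_L$ be rules for $\pi_1$ and $Q_0,\dots,Q_L$ rules for $\pi_2$, all independent. Their combination $M$ is a rule for $\pi_1\otimes\pi_2$, and*
$$v(M)\le\max\Big\{v(P_L),\ v(Q_L),\sum_{a+b\in\{L-1,L\}}v(P_a)\,v(Q_b)\Big\}.$$

PROOF. Each product in (1) has mass 1 and expectation $\pi_1\otimes\pi_2$. There are $L+1$ positive terms and $L$ negative terms, so $M$ is a rule.

Write
$$f(x,y)=\mu+f_1(x)+f_2(y)+f_{12}(x,y),$$
where $f_1$ and $f_2$ have mean zero, and $f_{12}$ has mean zero in each variable when the other is fixed. Then $\mathrm{Var}(f)=\|f_1\|^2+\|f_2\|^2+\|f_{12}\|^2$, with norms in $L^2(\pi_1\otimes\pi_2)$.

Put $Z_{ab}=(P_a\otimes Q_b)f_{12}$. Since rules have mass 1,
$$(P_a\otimes Q_b)f=\mu+P_af_1+Q_bf_2+Z_{ab}.$$
For $a<L$, the term $P_af_1$ occurs in (1) once with each sign. The same holds for $Q_bf_2$ with $b<L$. Therefore
$$Mf-\mu=P_Lf_1+Q_Lf_2+\sum_{a+b=L}Z_{ab}-\sum_{a+b=L-1}Z_{ab}.$$

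Each term on the right depends on one or two rules. It has mean zero over any one of them when all the other rules are fixed. Distinct terms depend on distinct sets of rules, so the terms are uncorrelated.

The first two terms have second moments at most $v(P_L)\|f_1\|^2$ and $v(Q_L)\|f_2\|^2$. For $Z_{ab}$, condition on $Q_b$ and let $g(x)=Q_bf_{12}(x,\cdot)$. Then $g$ has $\pi_1$-mean zero and $Z_{ab}=P_ag$. Hence
$$\mathrm E|Z_{ab}|^2\le v(P_a)\sum_x\pi_1(x)\,\mathrm E|g(x)|^2\le v(P_a)\,v(Q_b)\,\|f_{12}\|^2 .$$
Adding the second moments proves the lemma. □

**LEMMA 2.** *Rule$(h,L)$ is a rule for the uniform distribution on $h$-tuples of vertices, with variance factor at most $(3L+1)^{h-1}2^{-L}$. It is a signed sum of at most $(2L+1)^{h-1}$ grids, each with sides at most $n$ and volume at most $2^L$.*

PROOF. The case $h=1$ is immediate. For $h\ge2$, induction gives $v(P_a)\le(3L+1)^{h-2}2^{-a}$ and $v(Q_b)\le2^{-b}$. The sum in Lemma 1 is then at most
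$$(3L+1)^{h-2}\big((L+1)+2L\big)2^{-L},$$
which also bounds $v(P_L)$ and $v(Q_L)$. Formula (1) has $2L+1$ terms, and every grid in $P_a\otimes Q_b$ has volume at most $2^{a+b}$. □

So for fixed $h$, variance factor $1/S$ is attained with $O(\log^{h-1}S)$ grids of volume $O(S\log^{h-1}S)$.

A standard search converts a variance bound into a relative error.

**LEMMA 3.** *Let $0<T\le U$, with $U$ known. Suppose that for every $r>0$ we can run an unbiased estimator of $T$ with variance at most $rT$. Then with probability at least $2/3$ we obtain a $(1\pm\epsilon)$-approximation after $O(\log^2(2U/T))$ runs, all with $r\ge\epsilon^2T/128$.*

PROOF. In round $j=0,1,\dots$, put $\tau=2^{-j}U$ and take the median of $O(j+1)$ runs with $r=\epsilon^2\tau/64$. Return the median if it is at least $\tau/2$.

By the Chebyshev and Chernoff inequalities, the median is within $(\epsilon/4)\sqrt{\tau T}$ of $T$, except with probability $2^{-j}/6$. Suppose that no round fails. If $\tau\ge4T$, the median is at most $3\tau/8$. If $\tau\le T$, it is at least $3T/4$. So we stop with $T/2<\tau<4T$, and the error is at most $\epsilon T/2$. □

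PROOF (of Theorem 1). Let $f(u,v,w)=A_{uv}A_{vw}A_{wu}$. This indicator has mean $6T/n^3$, and its variance is at most its mean. The algorithm returns $n^3Mf/6$, where $v(M)\le1/(n^2k)$ by Lemma 2. This proves the claims about the mean and the variance.

There are $O(\log^2n)$ grids. Let one of them have sides $n^{x_1},n^{x_2},n^{x_3}$. Then $x_i\in[0,1]$ and $x_1+x_2+x_3\le2+\kappa$, where $\kappa=\min\{1,\log_nk+o(1)\}$. We claim that
$$\omega(x_1,x_2,x_3)\le\omega(1,1,\kappa).\tag{2}$$
This is clear if $\kappa=1$. Otherwise, increase the $x_i$ within $[0,1]$ until their sum is $2+\kappa$. The resulting point is the convex combination of $(\kappa,1,1)$, $(1,\kappa,1)$ and $(1,1,\kappa)$ with weights $(1-x_i)/(1-\kappa)$. Convexity and symmetry give (2), and hence the running time.

For the last claim, apply Lemma 3 with $U=n^3$ and $k=\max\{1,n/r\}$. When $r<1$, count exactly. □

## 4. USING SPARSITY, MIXING AND OTHER PATTERNS

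The first variant splits the vertices by degree, as in [3, 23].

**THEOREM 2.** *Let $G$ be given as a list of $m$ edges, let $T\ge1$, and put $r=\max\{1,\epsilon^2T\}$. With probability at least $2/3$ one obtains a $(1\pm\epsilon)$-approximation in time*
$$m^{o(1)}\min_{2\le\nu\le2m}\Big(m+\frac{m^2}{\nu r}+\mathrm{MM}(\nu,\nu,\nu/r)\Big).$$
*If $m^{0.37}\le\epsilon^2T\le m^{1/2}$, this is at most $m^{4/3+o(1)}/(\epsilon^2T)^{2/3}$.*

PROOF. By Lemma 3 it suffices to attain variance $rT$ in this time for a given $r\ge1$, and to count exactly in the time allowed for $r=1$.

Call a vertex heavy if its degree exceeds $2m/\nu$, and light otherwise. There are fewer than $\nu$ heavy vertices. Apply Theorem 1 to the graph they induce, padded to $\nu$ vertices, with $k=\max\{1,\nu/r\}$.

Assign every other triangle to its first light vertex in a fixed order. The number $W$ of wedges (paths of length two) with a light center is at most $2m^2/\nu$. Sample $\lceil W/r\rceil$ of these wedges uniformly, and test whether each closes a triangle assigned to its center. After $\tilde O(m)$ preprocessing, each sample takes logarithmic time.

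The two resulting estimates are independent and unbiased. Each has variance at most $r$ times its mean. At $r=1$, both parts can be counted exactly within the same time bound.

For the last claim, take $\nu=\lceil(m^2/r)^{1/3}\rceil$. Then $\nu/r=O(\nu^\alpha)$ when $r\ge m^{2(1-\alpha)/(4-\alpha)}$, and this exponent is below $0.37$. □

The second variant uses random mixing matrices, as in Section 5 of [4], to handle arbitrary real entries.

**THEOREM 3.** *For real $n\times n$ matrices $A,B,C$ and $1\le k\le n$, there is an unbiased estimator of $\mathrm{trace}(ABC)$ that takes time $n^{o(1)}\mathrm{MM}(n,n,k)$ and has variance at most*
$$\frac{\|A\|_F^2\,\|B\|_F^2\,\|C\|_F^2}{n^2k}.$$

PROOF. Pad with zeros so that $n$ is a power of two. Let $F_i=HD_i$ for $i=1,2,3$, where $H$ is the normalized Walsh–Hadamard matrix and the $D_i$ are independent random diagonal sign matrices. In time $O(n^2\log n)$ form
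$$A'=F_1AF_2^{\top},\qquad B'=F_2BF_3^{\top},\qquad C'=F_3CF_1^{\top}.$$
The trace of the product is unchanged.

Each entry of $A'$ is a polynomial of degree 2 in independent signs, with second moment $\|A\|_F^2/n^2$, and likewise for $B'$ and $C'$. Every such polynomial $Z$ satisfies $\|Z\|_6\le5\|Z\|_2$ [20, Theorem 9.21]. By Hölder's inequality, $f(u,v,w)=A'_{uv}B'_{vw}C'_{wu}$ satisfies
$$\mathrm E f(u,v,w)^2\le5^6\,\|A\|_F^2\|B\|_F^2\|C\|_F^2/n^6 .$$

Return $n^3Mf$, where $M$ is an independent rule from Lemma 2 with $v(M)\le1/(5^6n^2k)$. The estimate is unbiased for every choice of the signs. Averaging its conditional variance over the signs gives the stated bound. The running time follows from (2). □

For symmetric $A=B=C$, the power mean inequality gives
$$\frac{\|A\|_F^6}{n^2k}\le\frac{\big(\sum_i|\lambda_i|^3\big)^2}{nk}\le\frac{\|A^3\|_F^2}{k}.$$
The right side is half the variance of the Gaussian estimator of [4] with $k$ samples. On a dense matrix, that estimator also costs $n^{o(1)}\mathrm{MM}(n,n,k)$. The middle expression shows that for graphs $k=O(1+\rho(G)^2/(\epsilon^2n))$ suffices. This divides the bound $\rho(G)^2/\epsilon^2$ of [4] by $n$.

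The third variant counts other subgraphs.

**THEOREM 4.** *Fix a graph $H$ with $h\ge3$ vertices, and let $S\ge n^2$. The fraction of $h$-tuples that form a labelled copy of $H$ (or a labelled induced copy) has an unbiased estimator with at most the variance of $S$ independent tuples. It takes time $n^{2+o(1)}(S/n^2)^{\omega/3}$. If $S\le n^{2.31}$, it takes time $n^{2+o(1)}$.*

PROOF. Use Lemma 2, or the single full grid if $S\ge n^h$. The indicator of a copy is a product of conditions on pairs of coordinates, including distinctness. So for any partition of the coordinates into three groups, its sum over a grid is the trace of a product of three matrices [19].

Let the sides of the grid be $n^{x_i}$, and put $t=\sum_ix_i\le\log_nS+o(1)$. Choose the partition whose group sums $y_1\ge y_2\ge y_3$ minimize $y_1^2+y_2^2+y_3^2$. Every positive $x_i$ in the first group satisfies $y_1-x_i\le y_3$, since otherwise moving it to the third group would improve the partition. Hence $y_1\le y_3+1$ and $y_3\ge(t-2)/3$. Therefore
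$$\omega(y_1,y_2,y_3)\le t-(3-\omega)y_3\le2+\omega(t-2)/3 .$$

Now let $t\le2.31+o(1)$. If $y_1\le1$, then (2) bounds the exponent by 2, because $\alpha>0.32$. If $y_1>1$, the first group has at least two positive members. Using the smallest one gives $y_3\ge y_1/2>1/2$. The exponent is then at most $t-(3-\omega)/2<2$. □

## 5. REDUCING THE DEPENDENCE ON THE NUMBER OF VARIABLES

The overhead in Lemma 2 is exponential in the number of variables. We now make it polynomial.

Let $\pi=\pi_1\otimes\dots\otimes\pi_N$, where $N\ge2$ and each $\pi_i$ is an explicitly given distribution on at most $q$ values. A *pairwise product* is a function
$$f(x)=\prod_{i<j}f_{ij}(x_i,x_j)$$
given by arbitrary complex tables $f_{ij}$. Factors that depend on one variable can be absorbed into the tables.

**THEOREM 5.** *For every $0<\eta\le1$ there is $c=O(\eta^{-1}\log(2/\eta))$ with the following property. For every pairwise product $f$ and every $S\ge1$, there is an unbiased estimator of $\mathrm E_\pi f$ with variance at most $\mathrm{Var}_\pi(f)/S$ that takes time*
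$$O_\eta\big(N^{c}q^2S^{\omega/3+\eta}\big).$$

For small fixed $\eta$, this is faster than drawing $S$ samples once $S$ exceeds a fixed, though large, power of $Nq$.

**COROLLARY 1.** *Fix $\eta>0$, and let $x$ be uniform on $\{-1,1\}^N$. Each of the following holds with probability at least $2/3$. The degrees of the polynomials depend on $\eta$.*

*(a) For a real quadratic polynomial $p$, one obtains $\mathrm E\,e^{ip(x)}$ to additive error $\epsilon$ in time $\mathrm{poly}(N)\,\epsilon^{-2\omega/3-\eta}$.*

*(b) Let $p$ be quadratic, with integer coefficients whose absolute values sum to $W$. If $\delta=\Pr(p(x)\ge t)>0$, one obtains a $(1\pm\epsilon)$-approximation of $\delta$ in time $\mathrm{poly}(N,W)\,(\epsilon^2\delta)^{-\omega/3-\eta}$.*

*(c) Fix $d$. If $x$ satisfies $d$ given real linear inequalities with probability $\delta>0$, one obtains a $(1\pm\epsilon)$-approximation of $\delta$ in time $\mathrm{poly}(N)\,(\epsilon^2\delta)^{-1/2-\eta}$.*

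Direct sampling needs about $\epsilon^{-2}$ samples in (a), and about $(\epsilon^2\delta)^{-1}$ in (b) and (c). The quantities in (a) are the amplitudes of IQP circuits with two-qubit gates [6]. Part (b) includes the fraction of cuts of a graph that exceed a given size. For constant $\epsilon$ and $\delta\approx2^{-N}$ it recovers, up to $\eta$, the exponent of Williams's algorithm for Max-Cut [25].

The construction applies Lemma 1 along a balanced binary tree on the variables. It stops as soon as the requested sample is small, which leaves only a few active branches at each depth.

---

**Algorithm 2** TreeRule$(I,a)$

▷ $I$ is an interval of variables. Parameter: an integer $\ell\ge\max\{1,\log q\}$.

1. If $a\le\ell$, return the empirical measure of $2^a$ independent samples of the variables in $I$, as a single block.
2. Otherwise, if $I=\{i\}$, return $\pi_i$.
3. Otherwise, split $I$ into halves $I'$ and $I''$. For $0\le b\le a$, independently draw $P_b=$ TreeRule$(I',b)$ and $Q_b=$ TreeRule$(I'',b)$.
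4. Return their combination at level $a$.

---

The next lemma makes no assumption on the function being averaged.

**LEMMA 4.** *For every $0<\theta\le1$ there is $c=O(\theta^{-1}\log(2/\theta))$ such that the following holds for all $S\ge1$, with $B=N^cS^\theta$. There is a rule for $\pi$ with variance factor at most $1/S$ that is a signed sum of at most $B$ grids. Each grid has volume at most $BS$ and sides at most $qB$. The rule can be generated in time $O(N^2qB^2)$.*

PROOF. Put $\gamma=\theta/2$. We use TreeRule$([N],L)$ with $\ell=\max\{\lceil\gamma L\rceil,\lceil\log q\rceil\}$, where $L\ge1$ is chosen below.

*A recurrence.* Set $w(I,a)=1$ when the call returns in line 1 or line 2. Otherwise set
$$w(I,a)=\sum_{b+b'=a}w(I',b)\,w(I'',b')+2\sum_{b+b'=a-1}w(I',b)\,w(I'',b').\tag{3}$$
We claim that TreeRule$(I,a)$ has variance factor at most $w(I,a)2^{-a}$, and that it is a signed sum of at most $w(I,a)$ grids, each with volume at most $2^a$ and sides at most $2^\ell$.

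This is clear in line 1. In line 2 the variance is zero, and the single side is at most $q\le2^\ell<2^a$. In line 4 the claims about grids follow from (1) by induction. The sum in Lemma 1 is at most $w(I,a)2^{-a}$ by (3). The other two quantities in Lemma 1 obey the same bound, because the first sum in (3) contains the terms $w(I',a)$ and $w(I'',a)$. This proves the claim.

*Solving the recurrence.* Expanding (3) writes $w([N],L)$ as a sum over labelled ordered full binary trees with the following properties.

- The root has label $L$, and every internal node has label greater than $\ell$.
- The labels of the two children of a node are nonnegative, and they sum to its label or to one less. In the second case, call the node *deficient*.
- A tree contributes $2^s$, where $s$ is its number of deficient nodes.

The labels at any one depth sum to at most $L$. Each depth therefore has at most $L/\ell\le1/\gamma$ internal nodes. Internal nodes occur at no more than $\lceil\log N\rceil\le2\log N$ depths. So every tree has at most $J=(2/\gamma)\log N$ internal nodes.

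Consider the trees with $j$ internal nodes. They have at most $4^j$ shapes. For each shape, summing $2^s$ over all sets of deficient nodes gives $3^j$. Given the shape and this set, the labels of the first $j$ leaves determine all the labels. These $j$ labels sum to at most $L$, so the number of choices for them is at most
$$\sum_{a_1,\dots,a_j\ge0}2^{\gamma(L-a_1-\dots-a_j)}=2^{\gamma L}(1-2^{-\gamma})^{-j}\le2^{\gamma L}(2/\gamma)^j .$$
Consequently
$$w([N],L)\le2^{\gamma L}\sum_{0\le j\le J}(24/\gamma)^j\le K\,2^{\gamma L},\qquad K=2N^{(2/\gamma)\log(24/\gamma)}.$$

*Choosing $L$.* Let $L$ be the least integer with $2^{(1-\gamma)L}\ge KS$. The variance factor is then at most $1/S$. Since $\gamma\le1/2$,
$$2^L\le2(KS)^{1+\theta},\qquad 2^{\gamma L}\le2(KS)^\theta,\qquad 2^\ell\le4q(KS)^\theta .$$
All the bounds on the grids follow once $N^c\ge4K^2$.

Finally, the grids correspond to the labelled trees. Every recursive call is a node of at least one of these trees, and each tree has fewer than $2N$ nodes. So there are at most $2NB$ calls, and each spends $O(N2^\ell)$ time on sampling. Listing the grids takes $O(N)$ time per grid. □

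PROOF (of Theorem 5). Apply Lemma 4 with $\theta=\eta/5$. It remains to average $f$ over a grid with volume at most $V=BS$ and sides at most $\sigma=qB$.

Distribute the blocks among three groups. The size of a group is the product of its sides, and each block is placed in the currently smallest group. The ratio of the largest size to the smallest never exceeds $\sigma$. So the final sizes $s_1\ge s_2\ge s_3$ satisfy $s_1\le\sigma s_3$ and $s_3\le V^{1/3}$.

Index the grid points by triples $(u,v,w)$ of assignments to the three groups. Each factor $f_{ij}$ depends on at most two of $u,v,w$. The weight of a grid point is a product of one weight per group. Hence the weighted value of $f$ equals $X_{uv}Y_{vw}Z_{wu}$, for three matrices whose entries cost $O(N^2)$ each. The average is $\mathrm{trace}(XYZ)$, as in [19, 25].

Cut the product into $O(\sigma^2)$ square products of order $s_3$. Building and multiplying the matrices then takes time $O_\theta(N^2\sigma^2V^{(\omega+\theta)/3})$. Since $\omega+\theta\le3$, the total over all grids is
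$$O_\theta\big(N^2q^2B^4S^{(\omega+\theta)/3}\big)\le O_\theta\big(N^{4c+2}q^2S^{\omega/3+5\theta}\big),$$
where $c$ is the constant of Lemma 4. □

PROOF (of Corollary 1). We use Theorem 5 and Lemma 4 with parameters that are small multiples of $\eta$.

For (a), the function $e^{ip(x)}$ is a pairwise product of modulus 1. Take $S=3/\epsilon^2$ and apply Chebyshev's inequality.

For (b), draw one rule $M$ from Lemma 4. For each $y>0$ the function $y^{p(x)}$ is a pairwise product, and
$$M(y^p)=\sum_{j=-W}^{W}y^j\,M\mathbf 1[p=j].$$
Evaluate the left side at $2W+1$ values of $y$ and interpolate. This gives $M\mathbf 1[p\ge t]$, which has mean $\delta$ and variance at most $\delta/S$. Apply Lemma 3 with $U=1$.

For (c), distribute the blocks of each grid greedily between two groups. The larger group has size $s\le\sqrt{\sigma V}$. Each assignment to a group determines a vector of $d$ partial sums. We need the total weight of the pairs whose vectors add up to at most a given vector. This is weighted dominance counting in $d$ dimensions, which takes time $O(s\log^ds)$ [5]. Variance $\delta/S$ therefore costs $\mathrm{poly}(N)\,S^{1/2+O(\theta)}$. Apply Lemma 3. □

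## 6. LOWER BOUNDS

We consider two hypotheses about randomized algorithms, in the same model of computation as our upper bounds.

- The *unbalanced triangle hypothesis* (see [7]): for fixed $\kappa\in[0,1]$, detecting a triangle in a tripartite graph with parts of sizes $n,n,n^\kappa$ requires time $n^{\omega(1,1,\kappa)-o(1)}$.
- The *clique hypothesis* (see [1]): for fixed $h\ge3$, detecting an $h$-clique requires time $n^{\omega h/3-o(1)}$.

**PROPOSITION 1.** *(a) Assume the unbalanced triangle hypothesis, and let $k=\Theta(n^\kappa)$ with $0<\kappa<1$. Every unbiased estimator with variance at most $nT/k$ on all graphs needs time $n^{-o(1)}\mathrm{MM}(n,n,k)$.*

*(b) Assume the clique hypothesis. The guarantee of Theorem 5 cannot be met in time $\mathrm{poly}(N,q)\,S^\beta$ for any $\beta<\omega/3$.*

PROOF. For (a) we use the standard blow-up. Take a tripartite graph with parts of sizes $n,n,k'$, where $k'\le n/8$. Replace each vertex of the third part by $\lceil n/k'\rceil$ twins, and pad to $4n$ vertices. Now either $T=0$ or $T\ge n/k'$.

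Run the estimator with $k=32k'$, so that its variance is at most $nT/(8k')$. If $T=0$, it returns 0 almost surely. Otherwise Chebyshev's inequality shows that it returns 0 with probability at most $1/8$. So it detects triangles in the original graph.

For (b), let $N=h$, $q=n$ and $S=8n^h$. Let $\pi$ be uniform and let $f$ be the indicator of a clique. The same test for zero detects an $h$-clique in time $n^{\beta h+O(1)}$, where the $O(1)$ does not depend on $h$. For large $h$ this contradicts the hypothesis. □

These hard instances need only constant relative error. So Proposition 1 shows that the tradeoffs between time and variance are optimal, but not that Theorem 1 is optimal for each separate pair $(\epsilon,T)$.

At the other extreme, where $T$ may be of order $n^3$, Theorem 1 gives mean squared error $O(n^4/k)$. There we can prove an algebraic obstruction. The *rank* of a trilinear form is the least number of products of three linear forms, one in each argument, that sum to it. Its Frobenius norm is the Euclidean norm of its coefficients.

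**PROPOSITION 2.** *Let $\Phi$ be a random trilinear form of rank at most $R$. Suppose that $\mathrm E(\Phi(A,B,C)-\mathrm{trace}(ABC))^2\le n^4/k$ for all $n\times n$ zero-one matrices $A,B,C$. Let $k'$ divide $n$, and let $\Psi$ be the tensor of $n\times k'$ by $k'\times n$ matrix multiplication. Then some tensor $\Psi'$ of rank at most $R$ satisfies*
$$\|\Psi'-\Psi\|_F\le8\sqrt{k'/k}\;\|\Psi\|_F .$$

PROOF. A sign matrix is a difference of two zero-one matrices. By trilinearity, the root mean squared error on sign matrices is at most $8n^2/\sqrt k$.

Given $A'$ of size $n\times k'$ and $B'$ of size $k'\times n$, form $A$ and $B$ by repeating each column of $A'$ and each row of $B'$ exactly $n/k'$ times. Put $\Psi'(A',B',C)=(k'/n)\,\Phi(A,B,C)$. This form has rank at most $R$. On sign matrices it estimates $\Psi(A',B',C)=\mathrm{trace}(A'B'C)$ with mean squared error at most $64n^2k'^2/k$.

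The mean square of a trilinear form on uniformly random signs equals its squared Frobenius norm. Hence $\mathrm E\|\Psi'-\Psi\|_F^2\le64n^2k'^2/k$, while $\|\Psi\|_F^2=n^2k'$. □

A trilinear estimator with polynomially smaller rank than ours would thus approximate a matrix multiplication tensor, to polynomially small relative error, with polynomially less than its exact rank. We do not know whether this is possible.

## 7. CONCLUSIONS

A signed sum of a few random grids is as accurate as an independent sample of almost the same size. Any algorithm that sums a function quickly over grids therefore speeds up its Monte-Carlo estimation. This yields:

- A $(1\pm\epsilon)$-approximation of the number of triangles in time $n^{o(1)}\mathrm{MM}(n,n,n/(\epsilon^2T))$ at every accuracy, with variants for sparse graphs, real matrices and all fixed subgraphs.
- The accuracy of $S$ samples in time $\mathrm{poly}(N,q)\,S^{\omega/3+\eta}$, for any fixed $\eta>0$ and every pairwise product of $N$ independent variables with at most $q$ values each.

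Two questions remain open. One is whether the exponent of $N$ in Theorem 5 can be made independent of $\eta$. The other is whether Theorem 1 is optimal for general algorithms when $\epsilon$ is polynomially small.
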